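# Approximate Solution of Convex Polynomial Programs in Polynomial Time Without a Bound on the Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent program whose objective and constraint functions are convex polynomials has no duality gap, but its value and all its approximate solutions may have exponentially many digits. We show that such a program and its dual can nevertheless be solved to tolerance $\varepsilon$ in a number of bit operations polynomial in the length of the data and in $\log(1/\varepsilon)$. The coefficients are rational and are listed densely, which is no restriction for fixed degree. Nonlinear constraints may be violated by $\varepsilon$, and answers are written as sums of floating-point numbers. The number of constraints is arbitrary, and neither a bound on the variables nor a constraint qualification is assumed.

---

Throughout, $f_0,f_1,\dots,f_m$ are polynomials with rational coefficients, each convex on the whole of $R^n$. We are concerned with the program

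$$\text{(P)}\qquad \text{minimize } f_0(x)\ \text{ subject to } f_i(x)\le 0,\quad i=1,\dots,m,$$

and with its Lagrangian dual

$$\text{(P*)}\qquad \text{maximize } g(y)\ \text{ subject to } y\ge 0,$$

where

$$g(y)=\inf_x\,\{f_0(x)+y_1f_1(x)+\dots+y_mf_m(x)\}.\tag{1}$$

A polynomial that is affine on a segment is affine on the line through it, so the $f_i$ are faithfully convex. A theorem of Rockafellar (Ref. 1) therefore gives $\inf(\mathrm P)=\sup(\mathrm P^*)$ as soon as (P) is consistent. The motive for that theorem was computational: it ensures that multipliers can certify an approximate solution to any accuracy. It leaves open how much work is needed to find the solution and the multipliers.

For affine constraints the answer is known. Polynomial algorithms were given by Khachiyan (Ref. 2) for a linear objective and by Kozlov, Tarasov, and Khachiyan (Ref. 3) for a quadratic one. Slot, Steurer, and Wiedmer (Ref. 4) have shown that any convex polynomial can be minimized over a polyhedron to accuracy $\varepsilon$ in polynomial time. Each result rests on the existence of an optimal solution whose norm has a polynomially bounded logarithm.

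For nonlinear constraints, the estimates for the ellipsoid and interior-point methods (Refs. 5–6) involve the logarithm of a bound on the solutions. This logarithm need not be polynomial, as Khachiyan's example shows:

$$\text{minimize } x_n\ \text{ subject to } 2-x_1\le0,\quad x_j^2-x_{j+1}\le 0\quad(j=1,\dots,n-1).\tag{2}$$

The value is $2^{2^{n-1}}$, and it remains doubly exponential when the constraints are relaxed by $1/10$. Bounds for the solutions of convex polynomial systems were studied by Tarasov and Khachiyan (Ref. 7). Pataki and Touzov (Ref. 8) have found hierarchies like (2) in semidefinite programs and have partly answered the question of representing their solutions in polynomial space.

We show here that, for convex polynomial programs, large solutions are no obstacle to a polynomial algorithm once exponents may be written in binary. A *sparse number* is an expression

$$r_12^{e_1}+\dots+r_t2^{e_t},$$

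where the rationals $r_j$ and the integers $e_j$ are written in binary. A *sparse vector* has such coordinates. A point $x$ is *$\varepsilon$-feasible* if $f_i(x)\le\varepsilon$ for $i=1,\dots,m$, and $f_i(x)\le0$ for those among these functions that are affine.

Let $d\ge2$ bound the degrees. Each $f_i$ is given by the list of all its $\binom{n+d}{d}$ coefficients, and $L$ is the total length of these lists. Convexity is assumed, not tested. Tolerances are negative powers of 2, and time means bit operations.

**Theorem 1.** There is a deterministic algorithm which, in time polynomial in $L$ and $\log(1/\varepsilon)$, does one of the following.

(i) It finds a sparse $y\ge0$ with $\inf_x\sum_{i\ge1}y_if_i(x)>0$, so that (P) is inconsistent.

(ii) It reports, correctly, that $f_0$ is unbounded below on the $\varepsilon$-feasible points and that $\inf(\mathrm P)=-\infty$ if (P) is consistent.

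(iii) It finds a sparse $\varepsilon$-feasible $x$ and a sparse $y\ge0$ such that

$$f_0(x)\le g(y)+\varepsilon\le\inf(\mathrm P)+\varepsilon.\tag{3}$$

**Theorem 2.** Suppose that $\inf(\mathrm P)$ is finite, and that a tolerance $\delta$ is given for which the system $f_i(x)\le-\delta$, $i=1,\dots,m$, has a solution. Then a sparse feasible $x$ and a sparse $y\ge0$ with

$$f_0(x)-g(y)\le\varepsilon\,(1+|\inf(\mathrm P)|)$$

can be computed in time polynomial in $L$, $\log(1/\varepsilon)$, and $\log(1/\delta)$.

Both theorems appear to be new even for $d=2$. Theorem 1 contains the algorithmic result of Ref. 4 for densely listed coefficients, and hence for every fixed degree. When the degree varies, Ref. 4 also allows zero coefficients to be omitted from the input; that encoding is not covered here.

If $\inf(\mathrm P)$ is finite, the outcome in Theorem 1 must be (iii). Put

$$p(u)=\inf\{f_0(x)\mid f_i(x)\le u,\ i=1,\dots,m\}.\tag{4}$$

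Then $f_0(x)$ and $g(y)$ both lie between $p(\varepsilon)-\varepsilon$ and $p(0)+\varepsilon$. By Ref. 1, they tend to $\inf(\mathrm P)$ as $\varepsilon\to0$. No rate for this limit is asserted in Theorem 1.

Two comparisons explain the hypotheses. Let $a_1,\dots,a_n,k$ be positive integers. No polynomial algorithm is known to us for comparing $\sum\sqrt{a_j}$ with $k$ (see Ref. 9). Deciding exact consistency of the quadratic system $x_j^2\le a_j$, $\sum x_j\ge k$ would give one.

So would an extension of Theorem 1 to second-order cone constraints, which are not faithfully convex. Indeed, the system

$$\big(4x_j^2+(a_j-1)^2t^2\big)^{1/2}-(a_j+1)t\le0,\qquad kt+1-\textstyle\sum x_j\le 0$$

is consistent if $\sum\sqrt{a_j}>k$. Its $\varepsilon$-feasible points satisfy $|x_j|\le\sqrt{a_j}\,(t+\varepsilon/2)$, so there are none if $\sum\sqrt{a_j}\le k$ and $\varepsilon\le1/(k+2)$.

The main step in the proofs is Lemma 3. It rescales the variables and constraints by fractional powers of the objective level, in such a way that all bounds become independent of that level. Several other ingredients have precedents. The subspaces in Lemma 1 are the counterpart at infinity of a local construction of Schulz (Ref. 10), and a quadratic form of its lower estimate is Theorem 1.3 of Ref. 4. The deletion of constraints along recession directions, used for Lemma 2, is classical (Refs. 7, 11, 12). So is the recovery of multipliers from cutting planes (Refs. 5, 13).

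We call a rational number, vector, or matrix *short* if its length is at most $L^c$, and we write $\Gamma$ for a number of the form $2^{L^c}$. Here $c$ is an absolute integer constant, which may change from one occurrence to the next and can be built into the algorithm. Thus $\Gamma$ depends on $L$ alone. A product of polynomially many factors, each at most a fixed $\Gamma$, is at most another $\Gamma$. The following facts will be used.

**(A)** Rational linear programs and their duals can be solved in polynomial time. If a linear system with short data is consistent, it has a short solution, and every point violating its inequalities by at most $\eta$ lies within $\Gamma\eta$ of a solution (Ref. 14, Chapters 10 and 13).

**(B)** A finite convex function that is constant on a line is constant on every parallel line (Ref. 15, Corollary 8.6.1).

**(C)** If a convex set in $R^r$ is symmetric about 0 and contains no nonzero point of a lattice of determinant $\Delta$, its volume is at most $2^r\Delta$ (Minkowski's theorem).

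**(D)** Suppose that a polynomial-time procedure, given a rational point of a rational cube, either accepts the point or returns a rational linear inequality that it violates. Given a rational $\kappa>0$, one obtains in polynomial time either an accepted point, or a list of returned inequalities whose solutions in the cube have volume less than $\kappa$. This is the ellipsoid method (Ref. 5, Theorem 3.2.1), applied to the polytope defined by the inequalities returned during the run.

**(E)** The sum and product of two sparse numbers, and the sign of a sparse number, can be computed in polynomial time. For the sign, make the $r_j$ integers with $\sum|r_j|<2^b$, and order the exponents decreasingly. Discard the first term if $r_1=0$. Otherwise, if it is the only term or $e_1-e_2\ge b$, the sign is that of $r_1$. In the remaining case, merge the first two terms, which adds at most $b+1$ bits to the leading coefficient, and repeat. By bisection, a sparse number of magnitude at most $\Gamma$ can therefore be approximated by rationals in polynomial time.

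**Lemma 1.** Let $h$ be a convex polynomial on $R^n$ of degree at most $d$, with short coefficients, $h(0)=0$, and $\nabla h(0)=0$. One can compute in polynomial time a list $A$ of at most $nd$ pairs $(a,k)$, where $a$ is a short vector and $2\le k\le d$, such that for all $x$

$$|a\cdot x|^k\le\Gamma(1+h(x))\quad\text{for }(a,k)\in A,\qquad h(x)\le\Gamma\Big(1+\sum_{(a,k)\in A}|a\cdot x|^k\Big).\tag{5}$$

Moreover, $h(x+v)=h(x)$ if $a\cdot v=0$ for all pairs in $A$.

**Proof.** We have $h\ge0$. We may assume that the coefficients are integers. Let $S$ be one more than the sum of their absolute values, and let $h^{(k)}$ be the homogeneous part of degree $k$.

For $1\le k\le d$, let $W_k$ be the set of $v$ such that $h(tv)$ has degree at most $k$ in $t$. It is a subspace, since

$$0\le 2h(t(v+v'))\le h(2tv)+h(2tv').$$

Let $P_k$ be the orthogonal projector on $W_k$, and put $Q_k=P_k-P_{k-1}$ for $k\ge2$. We have $W_d=R^n$. The function $h$ vanishes on $W_1$, so by (B) it is constant along $W_1$.

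On $W_k$, the form $h^{(k)}(v)=\lim_{t\to+\infty}t^{-k}h(tv)$ is convex and nonnegative, with zero set $W_{k-1}$. By (B), it is constant along $W_{k-1}$ there. Thus $W_{k-1}$ consists of the $v\in W_k$ for which the polynomial $v\cdot(\nabla h^{(k)})(P_kx)$ vanishes identically in $x$. It follows that all the projectors are rational, and that $P_{k-1}$ is computable in time polynomial in $L$ and the length of $P_k$. We must show that these lengths stay polynomial.

Let $\Delta_k\ge1$ be the determinant of the lattice $W_k\cap Z^n$, taken to be 1 if $W_k=\{0\}$. Then $\Delta_d=1$, the number $\Delta_k^2$ is an integer, and $\Delta_k^2P_k$ is an integer matrix. Suppose that the range of $Q_k$ has dimension $r>0$, in which case $k$ is even. The lattice $Q_k(W_k\cap Z^n)$ has determinant $\Delta_k/\Delta_{k-1}$, and $h^{(k)}$ is a positive integer at its nonzero points. Hence (C) applies to

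$$B=\{v\in\operatorname{range}Q_k\mid h^{(k)}(v)<1\}.$$

This set contains the ball of radius $1/S$ in that range. If $v\in B$, it therefore contains a cross-polytope with orthogonal half-axes of lengths $|v|,1/S,\dots,1/S$. Comparing volumes gives

$$|v|\le r!\,S^{r-1}\Delta_k/\Delta_{k-1}.\tag{6}$$

The choice $|v|=1/S$ yields $\Delta_{k-1}\le r!\,S^r\Delta_k$. The dimensions $r$ add up to at most $n$, so every $\Delta_k$ is at most $n!\,S^n$. Thus the projectors are short. By (6) again, $B$ has radius at most $\Gamma$, and homogeneity gives

$$|Q_kv|^k\le\Gamma h^{(k)}(v),\qquad v\in W_k.\tag{7}$$

Let $A$ consist of the pairs $(a,k)$ with $a$ a nonzero row of $Q_k$. The last assertion of the lemma is then clear. Since $Q_kx\in W_k$, we have $h(tQ_kx)\le\Gamma(1+|Q_kx|^k)$ for $|t|\le d$. The second inequality in (5) follows from

$$h(x)=h\Big(\sum_{k=2}^dQ_kx\Big)\le\max_k h\big((d-1)Q_kx\big).$$

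For the first inequality, note that $0\le h(tx)\le h(x)$ for $0\le t\le1$. Interpolation at $t=0,1/d,\dots,1$ gives $|h^{(k)}(x)|\le\Gamma h(x)$. Hence $h(\pm2x)\le\Gamma h(x)$ and, by convexity, $h(x-v)\le\Gamma(h(x)+h(v))$. Using (7) and $P_{k-1}x=P_kx-Q_kx$, we obtain

$$|Q_kx|^k\le\Gamma h(P_kx),\qquad 1+h(P_{k-1}x)\le\Gamma\,(1+h(P_kx)).$$

Starting from $P_dx=x$, at most $d$ applications of these inequalities finish the proof. ∎

We now normalize the program. Minimize a new variable $t$ under the additional constraint $f_0(x)-t\le0$. The new multiplier must be 0 in a certificate of type (i), and it must be 1 wherever the new dual function is finite. After halving $\varepsilon$, we may therefore assume that the objective is linear.

If the affine constraints alone are inconsistent, (A) gives outcome (i). Otherwise, move the origin to a short solution of them and subtract a constant from the objective. This changes $\inf(\mathrm P)$ by at most $\Gamma$, which is harmless in both theorems. From now on, *$f_0$ is linear and the origin satisfies the affine constraints*.

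For $i=0,\dots,m$, write

$$f_i(x)=f_i(0)+h_i(x)-l_i\cdot x,\qquad l_i=-\nabla f_i(0),\tag{8}$$

and let $A_i$ be the list that Lemma 1 assigns to $h_i$. Thus $A_0$ is empty. If $a\cdot v=0$ for all pairs in $A_i$, then

$$f_i(x+v)=f_i(x)-l_i\cdot v\quad\text{for all }x.\tag{9}$$

Begin with $I=\{0,\dots,m\}$, and consider the cone

$$\{v\mid l_i\cdot v\ge0\ \text{ and }\ a\cdot v=0\ \text{ for all } i\in I,\ (a,k)\in A_i\}.$$

As long as it contains a $v$ with $l_j\cdot v\ge1$ for some $j\in I$, record $j$ with a short such $v$, and delete $j$ from $I$. Henceforth $I$ denotes the final index set. The final cone is a subspace $V_0$, along which every $f_i$ with $i\in I$ is constant.

**Lemma 2.** For every $x$ there is an $x'$ with $f_i(x')\le f_i(x)$ for $i\in I$ and $f_j(x')\le-1$ for $j\notin I$. If $x$ is sparse, a sparse $x'$ can be computed in polynomial time. If $0\notin I$, such points $x'$ exist with $f_0(x')$ arbitrarily negative.

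**Proof.** Go through the records $(j,v)$ in reverse order. At each, replace $x$ by $x+2^ev$, where $2^e\ge f_j(x)+1$. By (9), this makes $f_j\le-1$, and it increases no function whose index was present when $j$ was deleted. For $j=0$, we may take $e$ as large as we please.

If the current coordinates are bounded by $2^b$, with $b\ge0$, then $e=db+\log_2\Gamma$ suffices. The new coordinates are bounded by $\Gamma2^{db}$. After at most $m+1$ steps, the exponents still have polynomial length. ∎

Assume now that $0\in I$. We assign a *level* $q(i)$ to each $i\in I$, and we construct exponents

$$1=\theta_1>\theta_2>\dots>\theta_s=0.$$

Only pairs belonging to indices in $I$ are considered. Initially $q(0)=1$, and the other indices are unassigned. Stage $q=1,2,\dots$ is as follows.

Call $(a,k)\in A_i$ *released* if $i$ is already assigned and $\theta_{q(i)}/k\ge\theta_q$. Let $C_q$ be the cone defined by $l_i\cdot v\ge0$ for the unassigned $i$ and by $a\cdot v=0$ for the unreleased pairs. Let $V_q$ be its linear span. Assign level $q$ to each unassigned $i$ for which $l_i$ is not orthogonal to $C_q$, and choose a short $v_q\in C_q$ with $l_i\cdot v_q\ge1$ for all these $i$.

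Let $\theta_{q+1}$ be the largest number $\theta_{q(i)}/k$ below $\theta_q$, where $i$ is assigned and $(a,k)\in A_i$. If there is no such number, put $s=q+1$, $\theta_s=0$, and $V_s=R^n$, assign level $s$ to all remaining indices, and stop.

Call $\theta_{q(i)}/k$ the *weight* of the pair $(a,k)\in A_i$. The numbers $\theta_2,\dots,\theta_{s-1}$ are weights of distinct pairs, so $s\le mnd+2$. Each positive $\theta_q$ is the reciprocal of a product of fewer than $s$ integers not exceeding $d$. All the cones are defined by sublists of one fixed list of short vectors. The construction therefore takes polynomial time. In example (2), no index is deleted, and $\theta_q=2^{1-q}$ for $q\le n$.

For $q<s$, the pairs unreleased at stage $q$ are exactly those of weight less than $\theta_q$, and these are exactly the pairs of weight at most $\theta_{q+1}$. We claim that, for $1\le q\le s$,

$$V_{q-1}=\{v\mid l_i\cdot v\ge0\ \text{ if } q(i)\ge q;\quad a\cdot v=0\ \text{ for all pairs of weight}\le\theta_q\}.\tag{10}$$

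For $q=1$, this is the definition of $V_0$. Let $q>1$. All the forms on the right vanish on $C_{q-1}$, and hence on its span. Conversely, if $v$ belongs to the right side, then $v+tv_{q-1}\in C_{q-1}$ for large $t$. This proves (10).

It follows that $V_0\subset V_1\subset\dots\subset V_s$, and that equality holds throughout the right side of (10). In particular, $l_i$ is orthogonal to $V_{q(i)-1}$, and $f_i$ is constant along $V_{q(i)-1}$ by (9).

Choose short bases of the spaces $V_q\cap V_{q-1}^\perp$, $1\le q\le s$. Together they form a basis $b_1,\dots,b_r$ of $V_0^\perp$. Let $\pi(j)$ be the value of $q$ to which $b_j$ belongs. The dual basis $b_1^*,\dots,b_r^*$ of $V_0^\perp$ is short, and $b_j^*$ is orthogonal to $V_{\pi(j)-1}$.

Now let $T$ be a sparse number, to serve as a trial value of the objective. Let $E$ be the least nonnegative integer with $2^E\ge|T|$, and put $N_q=2^{\lfloor\theta_qE\rfloor}$. Then

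$$2(1+|T|)\ge N_1\ge\dots\ge N_s=1.$$

For a pair $(a,k)\in A_i$ of weight $w$, we have

$$N_q^k\le N_{q(i)}\quad\text{if }\theta_q\le w,\qquad N_{q(i)}\le(2N_q)^k\quad\text{if }\theta_q\ge w.\tag{11}$$

For $\xi\in R^r$ and $i\in I\setminus\{0\}$, define

$$D\xi=\sum_jN_{\pi(j)}\xi_jb_j,\qquad F_0(\xi)=\frac{f_0(D\xi)-T}{N_1},\qquad F_i(\xi)=\frac{f_i(D\xi)}{N_{q(i)}}.\tag{12}$$

**Lemma 3.** There are numbers $M$ and $\Lambda$ of the form $\Gamma$, independent of $T$, for which the following hold.

(a) The coefficients of the polynomials $F_i$, $i\in I$, are sparse numbers of magnitude at most $\Gamma$.

(b) For each $j$ and each choice of sign, there is a sparse $\lambda\in[0,\Gamma]^I$ with

$$\sum_{i\in I}\lambda_iF_i(\xi)\ge\pm\xi_j-M\quad\text{for all }\xi.\tag{13}$$

There is also a sparse $\lambda^\circ\in[0,\Gamma]^I$ with $\lambda^\circ_0=1$ and $\sum\lambda_i^\circ F_i\ge-M$.

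(c) Suppose that $0<\eta\le1/\Lambda$, that $|\xi_j|\le M+1$ for all $j$, and that $F_i(\xi)\le\eta$ for all $i\in I$. Then there is an $x$ with

$$f_0(x)\le T+\Lambda\eta(1+|T|),$$

such that $f_i(x)\le F_i(\xi)$ for the constraints of level $s$, and $f_i(x)\le-\eta$ for all other constraints of (P).

The coefficients in (a), the multipliers in (b), and a sparse $x$ in (c) for rational $\xi$ and $\eta$ are computable in time polynomial in $L$ and the lengths of $T,\xi,\eta$.

**Proof.** (a) The assertion is immediate for $F_0$. Let $i\ne0$, and let $\xi$ lie in the unit cube. Since $l_i\perp V_{q(i)-1}$, we have $|l_i\cdot D\xi|\le\Gamma N_{q(i)}$. If $(a,k)\in A_i$ has weight $w$, then $a\perp V_q$ whenever $\theta_q>w$. Hence $|a\cdot D\xi|^k\le\Gamma N_{q(i)}$ by (11). By (5) and (8), $F_i$ is bounded on the cube uniformly in $E$. Its coefficients therefore remain bounded as $E\to\infty$.

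The coefficient of a monomial $\xi^\beta$ is $\gamma_\beta2^{e}$, where $\gamma_\beta$ is a short rational independent of $E$ and

$$e=\sum_j\beta_j\lfloor\theta_{\pi(j)}E\rfloor-\lfloor\theta_{q(i)}E\rfloor.$$

Since the input is dense, all the $\gamma_\beta$ are computable in polynomial time. If $\gamma_\beta\ne0$, boundedness forces $\sum\beta_j\theta_{\pi(j)}\le\theta_{q(i)}$. Then $e\le0$ for every $E$, which proves (a).

(b) Write $x=D\xi$. Consider the vectors $\varphi=l_i$, $\varphi=\pm b_j^*$, and $\varphi=0$, attached to the levels $q=q(i)$, $q=\pi(j)$, and $q=1$, respectively. Each is orthogonal to $V_{q-1}$. By induction on $q$, we shall find $\lambda\ge0$ such that

$$\varphi\cdot x/N_q\le\Gamma+\sum_{i\in I}\lambda_iF_i(\xi)\quad\text{for all }\xi.\tag{14}$$

The vector $-\varphi-\sum_{q(i)\ge q}l_i$ is orthogonal to $V_{q-1}$. By (10), the Farkas lemma, and (A), we can compute short numbers $\alpha_i\ge1$ and $\mu_a$ with

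$$\varphi=-\sum_{q(i)\ge q}\alpha_il_i+\sum\mu_aa,\tag{15}$$

where the last sum has one term for each pair of weight at most $\theta_q$. Take the inner product with $x$, and group the terms according to the index $i$ to which they belong. We shall use the following consequence of (8) and (12):

$$\big|F_i(\xi)-(h_i(x)-l_i\cdot x)/N_{q(i)}\big|\le\Gamma.\tag{16}$$

Suppose first that $q(i)\ge q$. Since $k\ge2$, inequality (5) shows that the pairs in $A_i$ contribute at most $\Gamma(1+h_i(x))^{1/2}$, and hence at most $\Gamma+h_i(x)$. The whole group is therefore at most

$$\Gamma+\alpha_i(h_i(x)-l_i\cdot x)\le\Gamma N_q+\alpha_iN_{q(i)}F_i(\xi).$$

Suppose next that $q(i)<q$. For a pair of $A_i$ occurring in (15), inequalities (5) and (11) give

$$(|a\cdot x|/N_q)^k\le\Gamma\,(1+h_i(x)/N_{q(i)}).$$

The right side is at least 1, so it also bounds $|a\cdot x|/N_q$. The group is therefore at most $KN_q(1+h_i(x)/N_{q(i)})$, where $K$ is one fixed integer of the form $\Gamma$, the same for all $\varphi$ and $i$. Adding the groups and using (16), we obtain

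$$\frac{\varphi\cdot x}{N_q}\le\Gamma+\sum_{q(i)\ge q}\alpha_i\frac{N_{q(i)}}{N_q}F_i(\xi)+K\sum_{q(i)<q}\Big(F_i(\xi)+\frac{l_i\cdot x}{N_{q(i)}}\Big).$$

In the last sum, substitute the inequalities (14) already found for the $l_i$ with $q(i)<q$. This gives (14) for $\varphi$.

At each level, the bounds on the constant and on the multipliers are multiplied by at most $(m+1)K$ and increased by a fixed $\Gamma$. They remain of the form $\Gamma$ after $s$ levels. Each $\lambda_i$ is a combination of the at most $s$ numbers $N_{q(i)}/N_\nu$, $\nu\le q(i)$. Its coefficients are nonnegative integer combinations of 1 and the polynomially many short numbers $\alpha_i$ arising from (15), and they obey the same bounds. They are therefore short.

For $\varphi=\pm b_j^*$, inequality (14) is (13). For $\varphi=0$, we have $\lambda_0=\alpha_0\ge1$, and division by this rational gives $\lambda^\circ$.

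(c) For $q<s$, the vector $v_q$ is short and lies in $V_q$. Hence $N_qv_q=Du_q$ modulo $V_0$, with $|u_q|\le\Gamma$. By (a), there is a $G$ of the form $\Gamma$ such that

$$\Big|F_i\Big(\xi+\sum t_qu_q\Big)-F_i(\xi)\Big|\le G\sum t_q$$

whenever $t_q\ge0$ and $\sum t_q\le1$. Put

$$\Lambda=2(4G)^s,\qquad t_q=\eta(4G)^{s-q},\qquad x=D\xi+\sum_{q<s}t_qN_qv_q.$$

Then $\sum t_q\le1$, and $f_0(x)-T\le\eta(4G)^sN_1$, as required. The functions of level $s$ are constant along all the $v_q$, so they satisfy $f_i(x)=F_i(\xi)$.

Let $i\ne0$ have level $q<s$. The function $f_i$ is constant along $v_\nu$ for $\nu<q$, and by (9) it decreases at rate at least 1 along $v_q$. Consequently,

$$f_i(x)/N_q\le\eta+G\sum_{q<\nu<s}t_\nu-t_q\le\eta-t_q/2\le-\eta.$$

Finally, apply Lemma 2 to satisfy the deleted constraints. ∎

**Lemma 4.** Suppose that $0\in I$. Given a sparse $T$ and a tolerance $\tau$, one can compute in polynomial time either a sparse $y\ge0$ with $g(y)>T$, or a sparse $\tau$-feasible $x$ with $f_0(x)\le T+\tau(1+|T|)$.

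**Proof.** Let $\eta=\tau/\Gamma$, with $\Gamma$ sufficiently large. Apply (D) to the cube $[-M,M]^r$, with $\kappa=(\eta/\Gamma)^r$ and the following procedure. (If $r=0$, one call of the procedure suffices.)

Accept $\xi'$ if $F_i(\xi')\le\eta$ for all $i\in I$; this can be tested by (E). Otherwise, choose $i$ with $F_i(\xi')>\eta$, and let $U$ be the affine function tangent to $F_i$ at $\xi'$. Its coefficients are sparse and of magnitude at most $\Gamma$. Compute a rational affine function $\tilde U$ within $\eta/4$ of $U$ on the cube, and return the inequality $\tilde U\le3\eta/4$.

Suppose that a point $\xi$ is accepted. The affine constraints of level $s$ involve only the coordinates with $\pi(j)=s$. Since $N_s=1$, they have short coefficients, and the origin satisfies them. By (A), we can move $\xi$ by at most $\Gamma\eta$ so as to satisfy them exactly. All the $F_i$ are then at most $\Gamma\eta$. Lemma 3(c), with $\Gamma\eta$ in place of $\eta$, gives the required $x$.

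Suppose instead that (D) returns a list of inequalities. No point of the cube satisfies $\tilde U\le\eta/2$ for the entire list, since otherwise a subcube of side $\eta/\Gamma$ would satisfy all the returned inequalities. Linear programming duality therefore gives a rational convex combination of the $\tilde U$ that is at least $\eta/2$ on the cube. The same combination of the $U$ is an affine function $\alpha+\rho\cdot\xi$, with sparse coefficients of magnitude at most $\Gamma$, which is at least $\eta/4$ on the cube. Thus

$$\alpha-M\sum_j|\rho_j|\ge\eta/4.$$

By convexity, the corresponding combination of the $F_i$ is at least $\alpha+\rho\cdot\xi$ on all of $R^r$. For each $j$, add to this inequality $|\rho_j|$ times (13), taken with the sign opposite to that of $\rho_j$. The linear terms cancel exactly. We obtain a sparse $\lambda\in[0,\Gamma]^I$ such that

$$\sum_{i\in I}\lambda_iF_i(\xi)\ge\eta/4\quad\text{for all }\xi\in R^r.$$

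Choose a rational $\bar\lambda$ with $\lambda_0<\bar\lambda\le\lambda_0+\eta/(8M)$, and replace $\lambda$ by $\lambda+(\bar\lambda-\lambda_0)\lambda^\circ$. The sum is still at least $\eta/8$, and now $\lambda_0=\bar\lambda$ is a positive rational. Put

$$y_i=\frac{\lambda_iN_1}{\bar\lambda N_{q(i)}}\quad\text{for } i\in I\setminus\{0\},\qquad y_i=0\quad\text{for }i\notin I.$$

The functions indexed by $I$ are constant along $V_0$, and $D$ maps onto $V_0^\perp$. Hence $g(y)\ge T+\eta N_1/(8\bar\lambda)>T$. ∎

**Proof of Theorem 1.** Let $\tau=\varepsilon/\Gamma$, with $\Gamma$ sufficiently large. First carry out the preceding constructions with the objective replaced by 0. The index 0 is then never deleted. Lemma 4 with $T=0$ yields either outcome (i) or a sparse $\tau$-feasible point $x^0$.

In the latter case, repeat the constructions with the true objective. If $0\notin I$, apply Lemma 2 to $x^0$, and also to a feasible point if there is one. This justifies outcome (ii).

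Suppose that $0\in I$. For $T=0$, all the $N_q$ equal 1, so the vector $\lambda^\circ$ of Lemma 3 gives a $y\ge0$ with $g(y)\ge-M$. Consider the grid of numbers

$$\pm j\tau2^e,\qquad j=0,1,\dots,2/\tau,\quad e=0,1,2,\dots.$$

A neighbor of a grid point $T$ is within $\tau(1+|T|)$ of $T$. We maintain grid points $T'<T''$, a sparse $y\ge0$, and a sparse $\tau$-feasible $x$ such that

$$g(y)\ge T'\ge-M,\qquad f_0(x)\le T''+\tau(1+|T''|).$$

Initially $T'=-M$, $x=x^0$, and $T''=2^b\ge f_0(x^0)$, where the integer $b\ge1$ has polynomial length.

Apply Lemma 4 to a median of the grid points strictly between $T'$ and $T''$. According to the result, replace either $(T',y)$ or $(T'',x)$. There are initially $O((b+\log M)/\tau)$ such points, and a point is computable from its rank in polynomial time. After polynomially many steps, $T'$ and $T''$ are neighbors, and then

$$f_0(x)\le T'+3\tau(1+|T'|).$$

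Put $\hat x=(1-3\tau)x$. This point satisfies the affine constraints, because $x$ and the origin do. By convexity, $f_i(\hat x)\le\tau+3\tau|f_i(0)|\le\varepsilon$ for $i\ge1$. Since $f_0$ is linear,

$$f_0(\hat x)\le T'+3\tau(1+|T'|-T')\le g(y)+3\tau(1+2M)\le g(y)+\varepsilon.$$

The second inequality in (3) is weak duality. Thus we have outcome (iii). ∎

**Proof of Theorem 2.** Since $\inf(\mathrm P)$ is finite, Lemma 2 shows that $0\in I$. We first prove that, for $0<u\le\delta/\Gamma$,

$$p(-u)\le p(0)+\Gamma\,(u/\delta)\,(1+|p(0)|).\tag{17}$$

Choose a rational $T$ with $p(0)<T\le p(0)+u$, and a feasible point at which $f_0\le T$. Write this point as $D\xi$ modulo $V_0$. Then all $F_i(\xi)\le0$, so (13) gives $|\xi_j|\le M$.

Let $\bar x$ satisfy $f_i(\bar x)\le-\delta$ for $i\ge1$. Apply the same argument to $\bar x$, with a trial value exceeding $f_0(\bar x)$. Since $N_s=1$ for every trial value, we obtain $|b_j^*\cdot\bar x|\le M$ whenever $\pi(j)=s$.

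For these $j$, move $\xi_j$ the fraction $u/\delta$ of the way to $b_j^*\cdot\bar x$. The point stays in the cube $[-M,M]^r$. The functions of level $s$ depend only on these coordinates, so by convexity they become at most $-u$. By Lemma 3(a), all the $F_i$ are at most $\eta=\Gamma u/\delta$, and $\eta\ge u$. For $u/\delta$ small enough that $\eta\le1/\Lambda$, Lemma 3(c) gives a point at which every constraint function is at most $-u$ and $f_0\le T+\Lambda\eta(1+|T|)$. This proves (17).

Now apply Theorem 1, with tolerance $u$, to the program with constraints $f_i+u\le0$. Its value is finite, so we obtain a sparse $x$ that is feasible for (P) and satisfies

$$f_0(x)\le p(-u)+u.$$

Apply Theorem 1 also to (P) itself, with tolerance $u$. Using the convexity of $p$, we obtain a sparse $y\ge0$ with

$$g(y)\ge p(u)-u\ge2p(0)-p(-u)-u.$$

Hence $f_0(x)-g(y)\le2(p(-u)-p(0))+2u$. By (17), it suffices to take $u=\varepsilon\delta/\Gamma$ with $\Gamma$ sufficiently large. ∎
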